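# Transpose-Free Estimation, Minimization and Certification of the Error in Inexact Newton Corrections

Claude

*Autonomous unpublished manuscript*

## Contents

**0. Introduction**

**1. Theoretical Background**

- 1.1 Error estimation
- 1.2 Error minimization
- 1.3 Error certification

**2. Derivation of the Algorithm**

**3. Lower Bounds**

**References**

### Abstract

Error-oriented Newton methods need an inner iteration that controls the error in a linear system $Ax=b$, whereas only the residual is visible. This problem is treated for arbitrary nonsingular $n\times n$ matrices, in exact arithmetic, using products with $A$ alone. It is shown that $2m-1$ products estimate the error of any approximate solution within a factor $\chi_m$. This factor is at most the condition number of $A$ under the best polynomial preconditioner of degree below $m$, which need not be known. With the same delay, the smallest error in a Krylov space is attained up to the factor $\chi_m^2$.

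A randomized method, given no information on $A$, reaches relative error $\nu$ with probability $1-\delta$ in $k+O(m\log(n/\delta))$ products. Here $k$ is the dimension of the first Krylov space containing a vector of relative error at most $\nu/2$, and $m$ is the number of steps in which ideal GMRES halves the residual. The condition number of $A$ does not enter. The count $2m-1$ is exact for deterministic methods, and in large dimension neither the term $k$ nor the term $m\log n$ can be avoided.

## 0. Introduction

An inexact Newton method for $F(u)=0$ solves a system $Ax=b$ with $A=F'(u)$, $b=-F(u)$ by an inner iteration. The classical termination criterion of DEMBO/EISENSTAT/STEIHAUG [4] bounds the relative residual. Its affine invariant counterpart, due to YPMA [17], bounds the relative error:

$$\|x^*-x\|\le\nu\|x^*\|,\qquad x^*:=A^{-1}b. \tag{0.1}$$

DEUFLHARD [7] argued that ill-conditioned Jacobians call for error-oriented criteria, but objected that (0.1) has no cheap implementation. His global algorithm is built on the assumption that the inner solver reports a reliable estimate of its own relative error. The present paper constructs such solvers and determines their cost.

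As in [7], the Jacobian is accessible only through *products* $v\mapsto Av$; the transpose is not available. Arithmetic is exact, and cost is the number of products. Two quantities serve as benchmarks. With $\mathcal K_k(v):=\operatorname{span}\{v,\dots,A^{k-1}v\}$, let

$$
\begin{aligned}
\text{a)}\quad &E_k:=\min_{x\in\mathcal K_k(b)}\|x^*-x\|,\\
\text{b)}\quad &\psi_k:=\min\{\|p(A)\| : \deg p\le k,\ p(0)=1\}.
\end{aligned}\tag{0.2}
$$

The second is the ideal GMRES value of GREENBAUM/TREFETHEN [9]. One has $E_k\le\psi_k\|x^*\|$ and $\psi_{jm}\le\psi_m^j$. GMRES [14] attains both benchmarks for the error up to the condition number $\kappa(A)$.

For positive definite matrices there is a developed theory of delayed error estimates, see MEURANT/TICHÝ [12]. For nonsymmetric matrices, estimates were proposed by BREZINSKI [2] and MEURANT [11], but no general two-sided guarantee free of $\kappa(A)$ seems to be known. The error-minimizing methods of WEISS [16] use the transpose. Recent complexity results are formulated for the residual [5] or the backward error [6].

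If $\psi_m\le\frac12$, GMRES reaches the error $E_k$ after about $m\log_2\kappa(A)$ further steps, and $\|A^{-1}\|$ can be estimated from random vectors (DIXON [8], AVRON/DRUINSKY/TOLEDO [1]). The cost of this route grows with $\kappa(A)$. In Section 1.2, GMRES has arbitrarily large errors at all steps before the $n$-th, although $\psi_2\le\frac12$.

The results below involve a number $\chi_m$, defined in (1.2). It is at most $\kappa(Aq(A))$ for every polynomial $q$ of degree below $m$. In particular, $\chi_m\le3$ if $\psi_m\le\frac12$.

a) The error of any approximate solution can be estimated within the factor $\chi_m$ from its residual and $2m-1$ products (Theorem 2).

b) With $k+m-1$ products one obtains the error $\chi_m\psi_k\|x^*\|$, and with $k+2m-1$ products the error $\chi_m^2E_k$ (Theorem 3).

c) A randomized algorithm that knows nothing about $A$ enforces (0.1) with probability $1-\delta$ for *every* nonsingular $A$. If $\psi_m\le\frac12$, it stops within $O(m\log(n/\delta))$ products of the first $k$ with $E_k\le\frac\nu2\|x^*\|$ (Theorem 5).

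d) If $\psi_m\le\theta\le\frac13$, then $2m-1$ products give the relative error $2\theta$. For $m\ge2$ and $n\ge4m$, no deterministic method guarantees a relative error below $1$ on this class with $2m-2$ products (Theorem 7). In large dimension, both terms in c) are necessary even for randomized methods (Theorem 8).

Section 1 contains the theory. Section 2 assembles the algorithm and inserts it into Newton's method. Section 3 proves the lower bounds.

## 1. Theoretical Background

Throughout, $A\in\mathbb R^{n\times n}$ is nonsingular, $b\neq0$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A positive semidefinite matrix $X\succeq0$ of order $m$ defines the seminorm

$$|v|_X^2:=\sum_{i,j=1}^mX_{ij}\langle A^iv,A^jv\rangle=\sum_l\|s_l(A)v\|^2. \tag{1.1}$$

The polynomials $s_l$ arise from writing $X$ as a sum of semidefinite matrices of rank one. They have degree at most $m$ and vanish at $0$. Hence the seminorm of an error $y=x^*-x$ is computable from the residual $r=Ay$. Let

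$$\chi_m:=\inf\bigl\{K:\ \text{some } Y\succeq0\text{ of order }m\text{ satisfies }\|v\|\le|v|_Y\le K\|v\|\ \text{ for all }v\bigr\}. \tag{1.2}$$

Then

$$
\begin{aligned}
\text{a)}\quad&\chi_m\le\kappa(Aq(A))\quad\text{if }\deg q<m,\\
\text{b)}\quad&\chi_m\le\frac{1+\psi_m}{1-\psi_m}\quad\text{if }\psi_m<1,\\
\text{c)}\quad&\kappa(A)=\chi_1\ge\chi_2\ge\dots\ge\chi_n=1.
\end{aligned}\tag{1.3}
$$

For a), take $Y$ of rank one. For b), put $zq(z)=1-p(z)$ with the optimal $p$ from (0.2b). The last equality in c) follows from the Cayley–Hamilton theorem. Note that $\chi_m$ can be small without any convergence of GMRES: if $A^m$ is orthogonal, then $\chi_m=1$.

### 1.1 Error estimation

A matrix $Y$ as in (1.2) is unknown, and a few products cannot verify its defining property. They can only test a candidate $X$ on a small subspace, which in general does not contain the error. The following lemma shows that such a test suffices.

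**Lemma 1** *Let $X,Y\succeq0$ be of order $m$, and let the subspace $W$ contain $Ay,\dots,A^my$. Let $\alpha,\beta\ge0$ satisfy*

$$\alpha\|w\|\le|w|_Y,\qquad|w|_X\le\beta\|w\|\qquad\text{for all }w\in W.$$

*Then $\alpha|y|_X\le\beta|y|_Y$.*

**Proof.** Let $s_l$ and $t_j$ be the polynomials of $X$ and $Y$ in (1.1). The vectors $s_l(A)y$ and $t_j(A)y$ lie in $W$. Since polynomials in $A$ commute,

$$\alpha^2|y|_X^2\le\sum_l|s_l(A)y|_Y^2=\sum_{l,j}\|t_j(A)s_l(A)y\|^2=\sum_j|t_j(A)y|_X^2\le\beta^2|y|_Y^2.\qquad\blacksquare$$

The argument is a normed analogue of the classical fact that two linear recurrences which agree on sufficiently many terms agree on all terms (cf. MASSEY [10]).

**Theorem 2** *Let $x$ be arbitrary, $y=x^*-x$ and $r=b-Ax$. For a subspace $W\supseteq\mathcal K_m(r)$ define*

$$\eta_W(y):=\sup\bigl\{|y|_X:\ X\succeq0\text{ of order }m,\ \ |w|_X\le\|w\|\ \text{ for all }w\in W\bigr\}. \tag{1.4}$$

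*Then*

$$\chi_m^{-1}\|y\|\le\eta_W(y)\le\chi_m\|y\|. \tag{1.5}$$

*For $W=\mathcal K_m(r)$, the estimate is computable from $r$ with $2m-1$ products.*

**Proof.** Take $K>\chi_m$ and $Y$ as in (1.2). The matrix $K^{-2}Y$ is admissible in (1.4), so $\eta_W(y)\ge\|y\|/K$. For any admissible $X$, Lemma 1 with $\alpha=\beta=1$ gives $|y|_X\le|y|_Y\le K\|y\|$. Letting $K\downarrow\chi_m$ proves (1.5). For $W=\mathcal K_m(r)$, problem (1.4) involves only the vectors $r,Ar,\dots,A^{2m-1}r$. ■

If $Q$ is an orthonormal basis of $W$, then $\eta_W(y)^2$ is the value of the semidefinite program

$$\max\ \sum_{i,j}X_{ij}\langle A^{i-1}r,A^{j-1}r\rangle\quad\text{subject to}\quad X\succeq0,\quad\sum_{i,j}X_{ij}(A^iQ)^TA^jQ\preceq I. \tag{1.6}$$

For Krylov spaces $W$, its data come from the Arnoldi process and its size is independent of $n$. For $m=1$ and $W=\operatorname{span}\{r\}$ one recovers $\|r\|^2/\|Ar\|$, an estimate of the kind studied in [2].

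**Remark.** Both inequalities in (1.5) are attained. Let $n\ge2m$, $Ae_j=e_{j+1}$ for $j<n$, $Ae_n=e_1/t$ with $t>0$, and $r=e_1$. The vectors $r,\dots,A^{2m-1}r$ do not depend on $t$, so the estimate equals $1$, its value for $t=1$. On the other hand, $\|y\|=t$ and $\chi_m\le\max(t,1/t)$.

### 1.2 Error minimization

The same commutation argument yields two inner iterations. For $m=1$, both produce the GMRES iterate.

**Theorem 3** *Let $k,m\ge1$.*

*a) Let $\hat p(z)=1-z\hat q(z)$ minimize the norm of the restriction of $p(A)$ to $\mathcal K_m(b)$ among all $p$ with $\deg p\le k$, $p(0)=1$. Then $\hat x:=\hat q(A)b$ is computable with $k+m-1$ products, and*

$$\|x^*-\hat x\|\le\chi_m\psi_k\|x^*\|. \tag{1.7}$$

*b) Let $W=\mathcal K_{k+m}(b)$, and let $\tilde x$ minimize $\eta_W(x^*-x)$ over $x\in\mathcal K_k(b)$. Then $\tilde x$ is computable with $k+2m-1$ products, and*

$$\|x^*-\tilde x\|\le\chi_m^2E_k. \tag{1.8}$$

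**Proof.** a) Take $K>\chi_m$ and $Y$ as in (1.2), with polynomials $t_j$. The vectors $t_j(A)x^*$ lie in $\mathcal K_m(b)$, where $\hat p(A)$ has norm at most $\psi_k$. Since $x^*-\hat x=\hat p(A)x^*$,

$$\|x^*-\hat x\|^2\le|\hat p(A)x^*|_Y^2=\sum_j\|\hat p(A)t_j(A)x^*\|^2\le\psi_k^2|x^*|_Y^2\le\psi_k^2K^2\|x^*\|^2.$$

The minimization involves only $b,\dots,A^{k+m-1}b$.

b) For $x\in\mathcal K_k(b)$ one has $\mathcal K_m(b-Ax)\subseteq W$, so (1.5) holds for all these $x$. In particular, $\eta_W$ is a norm on $\operatorname{span}\{x^*\}+\mathcal K_k(b)$, and $\tilde x$ exists. If $x^\circ$ attains $E_k$, then

$$\|x^*-\tilde x\|\le\chi_m\eta_W(x^*-\tilde x)\le\chi_m\eta_W(x^*-x^\circ)\le\chi_m^2E_k.$$

The minimization involves only $b,\dots,A^{k+2m-1}b$. ■

Both minimizations are convex problems whose size depends only on $k$ and $m$. The first is a spectral norm minimization of the type solved by TOH/TREFETHEN [15]. The second becomes a single semidefinite program after dualizing (1.6) and taking a Schur complement.

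**Example.** Consider two coupled subsystems with badly scaled unknowns. Let $n=2L$, and let $D$ be diagonal of order $L$ with distinct entries in $[0,\frac12]$. Let $v$ be a unit vector without zero entries, and put

$$A=I-C,\qquad C=\begin{pmatrix}0&MI\\D/M&0\end{pmatrix},\qquad x^*=\begin{pmatrix}0\\v\end{pmatrix}.$$

Since $C^2=\operatorname{diag}(D,D)$, one has $\psi_2\le\frac12$ for every $M>0$. By (1.7), $2j+1$ products give an error of at most $3\cdot2^{-j}$.

Now let $x\in\mathcal K_k(b)$ with $1\le k<n$. Its error is $(\alpha(C^2)+\beta(C^2)C)x^*$, where $\alpha,\beta$ are polynomials of degree below $L$ with $\alpha(1)+\beta(1)=1$. Explicitly,

$$x^*-x=\begin{pmatrix}M\beta(D)v\\\alpha(D)v\end{pmatrix},\qquad b-Ax=\begin{pmatrix}M(\beta-\alpha)(D)v\\(\alpha(D)-D\beta(D))v\end{pmatrix}.$$

The choice $\alpha=\beta=\frac12$ has residual norm at most $\frac12$. Hence the GMRES iterate satisfies $\|(\beta-\alpha)(D)v\|\le1/(2M)$. There is a constant $\Gamma$, independent of $M$, with $|\pi(1)|\le\Gamma\|\pi(D)v\|$ whenever $\deg\pi<L$. Taking $\pi=\alpha+\beta$ gives $1\le\Gamma(2\|\beta(D)v\|+1/(2M))$. So the GMRES error is at least $M/(2\Gamma)-\frac14$ at *every* step $1\le k<n$.

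### 1.3 Error certification

To turn (1.5) into a numerical error bound, one needs a bound on $\chi_m$. A deterministic method cannot dispense with such information unless $x^*$ lies in the span of the vectors it has multiplied by $A$. Otherwise, for any $t\ne0$, there is a nonsingular $S$ that fixes this span and maps $x^*$ to $tx^*$. The matrix $AS^{-1}$ then gives the same products and has the solution $tx^*$.

One random vector removes this obstruction. As in [1], it plays the role of a known solution. Let $g$ be a standard Gaussian vector conditioned on $\|g\|^2\le2n$; by Markov's inequality, this event has probability at least $\frac12$. Call $X\succeq0$ *$\varepsilon$-accurate* on a set if

$$(1-\varepsilon)\|w\|^2\le|w|_X^2\le(1+\varepsilon)\|w\|^2$$

for all $w$ in that set. For $k,d\ge1$ put

$$V_k:=\operatorname{span}\{x^*\}+\mathcal K_k(b),\qquad W(g):=\mathcal K_{k+d}(b)+\mathcal K_d(Ag).$$

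A *witness* for $(k,d)$ is a matrix $X\succeq0$ of order $d$ that is $\varepsilon$-accurate on $W(g)\cup\{g\}$. Finding one is a semidefinite feasibility problem. It requires the vectors $A^jb$, $j\le k+2d-1$, and $A^jg$, $j\le2d$, that is, $k+4d-1$ products.

**Theorem 4** *Let $A,b,k,d$ be fixed, $0<\tau\le1$ and $0<\varepsilon\le\tau/8$. The probability that there is a witness which is not $\tau$-accurate on $V_k$ is at most $10\sqrt{n\varepsilon/\tau}$.*

**Proof.** Put $\lambda:=(1+\varepsilon)/(1-\varepsilon)$, so that $\lambda\le1+3\varepsilon$ and $\lambda^{-1}\ge1-2\varepsilon$. If $X$ and $X'$ are both $\varepsilon$-accurate on a subspace containing $Av,\dots,A^dv$, Lemma 1 gives

$$\lambda^{-1}|v|_{X'}^2\le|v|_X^2\le\lambda|v|_{X'}^2. \tag{1.9}$$

Suppose that every $X$ which is $\varepsilon$-accurate on $\mathcal K_{k+d}(b)$ is $\tau$-accurate on $V_k$. Then there is nothing to prove. Otherwise, fix a matrix $X_0$ that is $\varepsilon$-accurate on $\mathcal K_{k+d}(b)$ and a unit vector $y\in V_k$ with $\bigl||y|_{X_0}^2-1\bigr|>\tau$. This choice does not depend on $g$. The vectors $Ay,\dots,A^dy$ lie in $\mathcal K_{k+d}(b)$. By (1.9), every witness $X$, for whatever $g$, therefore satisfies

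$$\bigl||y|_X^2-1\bigr|\ge\tau-4\varepsilon\ge\tau/2. \tag{1.10}$$

It will be shown that in this case a witness is unlikely to exist at all.

Fix $h\perp y$ and consider the line $g(t)=h+ty$. Since $Ay,\dots,A^dy\in\mathcal K_{k+d}(b)$, the space $W(g(t))$ *does not depend on $t$*. Let $T$ be the set of all $t$ such that $\|g(t)\|^2\le2n$ and $g(t)$ has a witness.

Take $t_1<t_2<t_3$ in $T$, with witnesses $X_1,X_2,X_3$, and consider the quadratic polynomial

$$\varphi(t):=|g(t)|_{X_1}^2-\|g(t)\|^2.$$

Apply (1.9) to $X_1$, $X_i$ and $v=g(t_i)$, and use the accuracy of $X_i$ at $g(t_i)$. Since $\lambda(1+\varepsilon)\le1+4\varepsilon$ and $\lambda^{-1}(1-\varepsilon)\ge1-3\varepsilon$, this gives

$$|\varphi(t_i)|\le4\varepsilon\|g(t_i)\|^2\le8n\varepsilon,\qquad i=1,2,3.$$

The leading coefficient of $\varphi$ is $|y|_{X_1}^2-1$. It is also the second divided difference of $\varphi$. With $\Delta:=\min(t_2-t_1,t_3-t_2)$, inequality (1.10) yields

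$$\frac\tau2\le\frac{2\max_i|\varphi(t_i)|}{\Delta^2}\le\frac{16n\varepsilon}{\Delta^2}.$$

Thus $T$ contains no three points with both gaps larger than $\Delta_0:=\sqrt{32n\varepsilon/\tau}$. It is therefore covered by two intervals of length $\Delta_0$, and its standard Gaussian measure is at most $2\Delta_0/\sqrt{2\pi}$.

For an unconditioned Gaussian vector, $t$ is standard normal and independent of $h$. Integrating over $h$, and allowing a factor $2$ for the conditioning, one obtains the bound $4\Delta_0/\sqrt{2\pi}<10\sqrt{n\varepsilon/\tau}$. ■

## 2. Derivation of the Algorithm

Theorem 4 separates two tasks. The parameter $d$ is increased when the error cannot yet be measured. The parameter $k$ is increased when the error has been measured and is too large. Given a tolerance $\nu\in(0,1)$ and a failure probability $\delta\in(0,1)$, set

$$\tau:=\frac13,\qquad\varepsilon:=\frac{\delta^2}{300\,n^5}. \tag{2.1}$$

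**Algorithm.** Draw $g$ once, and start with $k=d=1$. All computed products are kept.

1. While there is no witness for $(k,d)$, increase $d$ by one.
2. With a witness $X$, let $x$ minimize $|x^*-x|_X$ over $\mathcal K_k(b)$.
3. If $|x^*-x|_X^2\le\frac12\nu^2|x^*|_X^2$, return $x$. Otherwise increase $k$ by one and go to 1.

Step 2 is a linear least squares problem. By (1.1), steps 2 and 3 require neither $x^*$ nor additional products.

**Theorem 5** *Let $A$ be any nonsingular matrix, and put*

$$k_\nu:=\min\{k\ge1:E_k\le\tfrac\nu2\|x^*\|\},\qquad d_\varepsilon:=\min\{d:\chi_d^2<1+\varepsilon\}.$$

*The algorithm terminates. With probability at least $1-\delta$, its output satisfies (0.1), and it uses at most*

$$k_\nu+4d_\varepsilon-1 \tag{2.2}$$

*products. If $\psi_m\le\frac12$, then*

$$d_\varepsilon\le m\bigl\lceil\log_2(1500\,n^5/\delta^2)\bigr\rceil. \tag{2.3}$$

**Proof.** By (1.2), some $Y$ of order $d_\varepsilon$ is $\varepsilon$-accurate on all of $\mathbb R^n$. Hence $d$ never exceeds $d_\varepsilon$, and $d_\varepsilon\le n$ by (1.3c). Since $x^*\in\mathcal K_n(b)$, the algorithm stops with $k\le n$.

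Apply Theorem 4 to the $n^2$ pairs $1\le k,d\le n$. Outside an event of probability at most $10n^2\sqrt{3n\varepsilon}=\delta$, every witness for every pair is $\frac13$-accurate on the corresponding $V_k$. Assume this from now on. At termination,

$$\|x^*-x\|^2\le\tfrac32|x^*-x|_X^2\le\tfrac34\nu^2|x^*|_X^2\le\nu^2\|x^*\|^2.$$

If the algorithm reaches $k=k_\nu$, then step 2 gives

$$|x^*-x|_X^2\le\tfrac43E_k^2\le\tfrac13\nu^2\|x^*\|^2\le\tfrac12\nu^2|x^*|_X^2,$$

so it stops there. This proves (2.2).

Finally, let $j=\lceil\log_2(5/\varepsilon)\rceil$. If $\psi_m\le\frac12$, then $\psi_{jm}\le\varepsilon/5$, and (1.3b) gives $\chi_{jm}^2<1+\varepsilon$. This is (2.3). ■

The correctness statement in Theorem 5 needs no assumption on $A$ beyond nonsingularity. Some further assumption is needed for a small cost, since transpose-free solvers require on the order of $n$ products for certain orthogonal matrices [5, Theorem 1.2].

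It remains to insert the inner iterations into Newton's method. The convergence part of the next theorem is a standard estimate in the manner of [17]. What is new is that its accuracy requirement is enforced, at a cost free of the Jacobian condition numbers.

**Theorem 6** *Let $F(u^*)=0$. On the ball $\mathcal B=\{u:\omega\|u-u^*\|\le\frac12\}$, let $F$ be continuously differentiable with nonsingular Jacobian, and let*

$$\|F'(u)^{-1}(F'(v)-F'(u))\|\le\omega\|v-u\|,\qquad u,v\in\mathcal B.$$

*Let $u^0\in\mathcal B$ and $u^{l+1}=u^l+s^l$, where $s^l$ approximates the Newton correction with relative error at most $\nu_l:=\frac25\,2^{-2^l}$. Then*

$$\omega\|u^L-u^*\|\le2^{-2^L}. \tag{2.4}$$

*a) If $\psi_m(F'(u))\le\frac12$ on $\mathcal B$ for a known $m$, the method of Theorem 3a achieves (2.4) with at most $m(2^L+4L)$ products in total.*

*b) Without that assumption, the above algorithm, run with failure probability $\delta/L$ per step, achieves (2.4) with probability at least $1-\delta$. If the assumption holds for some unknown $m$, then on the same event it uses at most $m\bigl(2^L+O(L\log(2nL/\delta))\bigr)$ products.*

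**Proof.** Let $a_l=\omega\|u^l-u^*\|$, and let $\Delta u^l$ be the exact correction. The Lipschitz condition gives $\omega\|u^l+\Delta u^l-u^*\|\le\frac12a_l^2$. For $a_l\le\frac12$ it follows that $\omega\|\Delta u^l\|\le\frac54a_l$. Hence

$$a_{l+1}\le\tfrac12a_l^2+\tfrac54\nu_la_l,$$

and (2.4) follows by induction.

For a), take $k=(2^l+3)m$ in step $l$. By (1.7), the relative error is at most $\frac38\,2^{-2^l}\le\nu_l$, and the step needs fewer than $(2^l+4)m$ products. For b), note that $\psi_k\le\nu_l/2$ for the same $k$, so that $k_{\nu_l}\le(2^l+3)m$. Now apply Theorem 5 in each step, with a new vector $g$, and sum. ■

In the damped phase, [7, (2.23)] asks for corrections with $\|s-\Delta u\|\le\frac18\|s\|$. This follows from (0.1) with $\nu=\frac19$. If $\psi_m\le\frac12$, Theorem 3a with $k=5m$ delivers it with $6m-1$ products, and Theorem 5 delivers it without knowledge of $m$. No claim is made here about global convergence of the damping strategy itself.

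The constants in (2.1) have not been optimized. The Krylov bases must be stored, and the effect of rounding errors is not analyzed.

## 3. Lower Bounds

A *method* receives $b=e_1$, requests products with adaptively chosen vectors, and returns a vector $x$. It need not be a Krylov method.

The proofs use the rotation device of NEMIROVSKY [13], in its original form and in the randomized form of CHEWI ET AL. [3] and DEREZIŃSKI/EPPERLY/MEYER [5]. Given a matrix $\hat A$ and a unit vector $c$, put $A=U^T\hat AU$, where $U$ is orthogonal and $Ue_1=c$. The matrix $U$ is revealed gradually through orthonormal vectors $z_i$ and their images $w_i=Uz_i$, starting from $z_1=e_1$, $w_1=c$. A request $v$ is answered in two steps.

(i) If $v\notin\operatorname{span}\{z_i\}$, append its normalized orthogonal component to the $z_i$. Choose as its image a unit vector orthogonal to the $w_i$.

(ii) If $\hat AUv\notin\operatorname{span}\{w_i\}$, append its normalized orthogonal component to the $w_i$. Choose as its preimage a unit vector orthogonal to the $z_i$.

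After these steps, $Av$ is determined. Every orthogonal $U$ that extends the two lists reproduces all answers.

If $\psi_m\le\theta\le\frac13$, GMRES reduces the residual by the factor $\theta$ with $m$ products. Theorem 3a with $k=m$ gives a relative error of at most $\theta(1+\theta)/(1-\theta)\le2\theta$ with $2m-1$ products. This doubling cannot be avoided.

**Theorem 7** *Let $m\ge2$, $n\ge4m$, $0<\theta<1$ and $R>1$. For every deterministic method using at most $2m-2$ products there are matrices $A,A'$, both with $\psi_m\le\theta$, which give it the same answers and satisfy*

$$\|A'^{-1}b\|\ge R\,\|A^{-1}b\|.$$

*Consequently, on this class the method can neither guarantee (0.1) for any $\nu<1$, nor estimate the error of $x=0$ within any fixed factor.*

**Proof.** Let $f_1,\dots,f_m$ and $a_1,a_2$ be the standard bases of $\mathbb R^m$ and $\mathbb R^2$. Put $\varepsilon=\theta/4$ and $T=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix}$. For $0<\sigma\le1$ and $\gamma\in\{0,\varepsilon\}$, define $B_\gamma$ on $\mathbb R^m\otimes\mathbb R^2$ by

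$$
\begin{aligned}
B_\gamma(f_j\otimes a)&=\sigma f_{j+1}\otimes a,\qquad j<m,\\
B_\gamma(f_m\otimes a)&=\sigma^{1-m}(f_1\otimes Ta-\gamma\sigma f_2\otimes a).
\end{aligned}
$$

Then

$$B_\gamma^m+\gamma B_\gamma=I\otimes T. \tag{3.1}$$

Indeed, this holds on the vectors $f_1\otimes a$. Both sides commute with $B_\gamma$, and these vectors generate the whole space under $B_\gamma$.

Let

$$c=f_1\otimes a_1,\qquad J=\sum_{j<m}(f_{j+1}\otimes a_1)(f_j\otimes a_2)^T,\qquad\Theta=I-\sigma J.$$

Since $J^2=0$ and $\|J\|=1$, one has $\Theta^{-1}=I+\sigma J$ and $\kappa(\Theta)\le4$. Put $B':=\Theta^{-1}B_\varepsilon\Theta$.

For $j<m$, both $B_0^jc$ and $B_\varepsilon^jc$ equal $\sigma^jf_{j+1}\otimes a_1$, which is fixed by $\Theta$. For $0\le i\le m-2$, equation (3.1) gives

$$B_0^{m+i}c=\sigma^if_{i+1}\otimes(a_1+\varepsilon a_2),\qquad B_\varepsilon^{m+i}c=B_0^{m+i}c-\varepsilon\sigma^{i+1}f_{i+2}\otimes a_1=\Theta B_0^{m+i}c.$$

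Hence

$$B'^{\,j}c=B_0^jc,\qquad0\le j\le2m-2. \tag{3.2}$$

Extend both matrices by an identity block of order $n-2m$. By (3.1), the polynomial $1-z^m$ shows $\psi_m(B_0\oplus I)\le\varepsilon$. The polynomial $1-z^m-\varepsilon z$ shows $\psi_m(B'\oplus I)\le4\varepsilon=\theta$. Also by (3.1),

$$B_0^{-1}c=\sigma^{m-1}f_m\otimes T^{-1}a_1,\qquad B'^{-1}c=\Theta^{-1}\bigl((\sigma^{m-1}f_m+\varepsilon f_1)\otimes T^{-1}a_1\bigr).$$

As $\sigma\to0$, the first vector tends to $0$ and the second to a nonzero limit. Fix $\sigma$ so that the ratio of their norms is at least $R$.

Run the method against $\hat A=B_0\oplus I$. In step (i), always choose an unused coordinate vector of the identity block. By induction, the $j$-th request $v$ has $Uv\in\operatorname{span}\{c,\dots,B_0^{j-1}c\}\oplus\mathbb R^{n-2m}$. For $j\le2m-2$, the matrices $B_0\oplus I$ and $B'\oplus I$ agree on this space, by (3.2). So $A=U^T(B_0\oplus I)U$ and $A'=U^T(B'\oplus I)U$ give the same answers.

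Finally, one vector $x$ cannot satisfy (0.1) for both systems once $R>(1+\nu)/(1-\nu)$. Likewise, one number cannot estimate both solution norms within a factor smaller than $\sqrt R$. ■

The last theorem concerns the two terms of (2.2). Part a) is a randomized version of the known optimality of Krylov information [13]. Part b) adapts the moment matching technique of [3, 5].

**Theorem 8** *The following statements hold for randomized methods.*

*a) Fix a nonsingular system $A_0x=b_0$ with $\|b_0\|=1$, an integer $N\ge0$ and $\zeta\in(0,1)$. Let $L$ be sufficiently large. For every method using at most $N$ products there is a system, orthogonally equivalent to $(I_L\otimes A_0)x=e_1\otimes b_0$, on which its error is at least $(1-\zeta)E_{N+1}$ with probability at least $1-\zeta$. This system has the same values $E_k,\psi_m,\chi_m$ as the original one.*

*b) Let $n$ exceed an absolute constant, and let $1\le m\le n^{1/8}$. Suppose that a method achieves (0.1) with $\nu=\frac12$ with probability at least $0.9$ for every symmetric positive definite $A$ of order $n$. Then, for some such $A$ with $\psi_m\le\frac12$, it uses more than $\frac m{16}\log_2n$ products with probability at least $0.6$.*

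**Proof.** Let $U$ be Haar distributed subject to $Ue_1=c$. Given the two lists, $U$ remains Haar distributed among their extensions, so the choices in (i) and (ii) are uniform on the admissible spheres. For the $j$-th request, generate the choice in (i) by projecting and normalizing a new standard Gaussian vector $g_j$. Let $g_0$ be a positive multiple of $c$.

By induction, after $N$ products all $w_i$ are linear combinations of the vectors

$$\hat A^lg_j,\qquad0\le j,l\le N. \tag{3.3}$$

Their coefficients, and all answers, are computed from the Gram matrix of (3.3) and from independent random numbers, by a rule that does not depend on $\hat A$.

a) Take $\hat A=I_L\otimes A_0$ and $c=e_1\otimes b_0$. Apply step (i) once more, to the output. This gives

$$Ux=e_1\otimes w+v,\qquad w\in\operatorname{span}\{b_0,\dots,A_0^Nb_0\},\qquad v=\sum_{j=1}^{N+1}p_j(\hat A)g_j$$

with certain polynomials $p_j$. The $L$ blocks of $v$ are $v_i=P\xi_i$, where $P=(p_1(A_0),\dots,p_{N+1}(A_0))$ and the $\xi_i$ are independent standard Gaussian vectors of fixed dimension.

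As $L\to\infty$, one has $\sum_i\xi_i\xi_i^T\succeq\frac L2I$ and $\|\xi_1\|^2\le\frac L2\zeta^2$ with probability tending to $1$. On this event, $\|v_1\|\le\zeta\|v\|$ for every $P$. Let $\mu$ be the norm of the first block of the error, and $\mu'$ the norm of the remaining blocks. Then

$$E_{N+1}\le\mu+\|v_1\|\le\mu+\frac{\zeta\mu'}{\sqrt{1-\zeta^2}}\le\frac{\sqrt{\mu^2+\mu'^2}}{\sqrt{1-\zeta^2}}.$$

Since $\sqrt{1-\zeta^2}\ge1-\zeta$, averaging over $U$ proves a).

b) Put $N=\lfloor\frac m{16}\log_2n\rfloor$ and $\rho=4^{1/m}$, and define $a\in(0,1)$ by $\rho=(1+\sqrt a)/(1-\sqrt a)$. By the Chebyshev bound, a symmetric matrix with spectrum in $[a,1]$ has $\psi_m\le2\rho^{-m}=\frac12$.

Let $\lambda_0,\dots,\lambda_{2N}$ be the extreme points of the Chebyshev polynomial of degree $2N$ for $[a,1]$, and let $\ell_i$ be their Lagrange polynomials. For $0\le t<a$, the values $\ell_i(t)$ alternate in sign. So $\sum_i|\ell_i(t)|$ is the modulus of that Chebyshev polynomial at $t$, and

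$$\sum_i|\ell_i(t)|\le\rho^{2N}\le n^{1/4}. \tag{3.4}$$

The bound also holds for $t=1$, which is a node.

Let $\hat A_t$ be diagonal with last entry $t>0$. Its other entries are the $\lambda_i$, each repeated at least $L:=\lfloor(n-1)/(2N+1)\rfloor$ times. Take $g_0$ standard Gaussian and $c=g_0/\|g_0\|$. Let $G=(g_0,\dots,g_N)$, and let $h^T$ be its last row. The Gram matrix of (3.3) consists of the entries of

$$G^T\hat A_t^jG=\sum_i\lambda_i^jS_i+t^jhh^T=\sum_i\lambda_i^j\bigl(S_i+\ell_i(t)hh^T\bigr),\qquad0\le j\le2N. \tag{3.5}$$

Here the $S_i$ are Wishart matrices of order $N+1$ with at least $L$ degrees of freedom, independent of each other and of $h$.

For fixed $h$ and real $\mu$, adding $\mu hh^T$ changes the law of $S_i$ by at most $|\mu|\,\|h\|^2/\sqrt{L-N}$ in total variation. To see this, rotate $h$ onto the first axis. Given all other entries, the $(1,1)$ entry of $S_i$ is a constant plus a chi-squared variable with $f\ge L-N$ degrees of freedom. For $f\ge4$, its density is unimodal and bounded by $f^{-1/2}$. A shift by $s$ therefore changes its law by at most $|s|f^{-1/2}$.

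Sum over $i$ and average over $h$. By (3.4), for $t=1$ and for $0<t<a$, the law of (3.5) differs from one fixed law by at most

$$\frac{(N+1)\,n^{1/4}}{\sqrt{L-N}}=O\bigl(n^{-1/16}\log^{3/2}n\bigr).$$

For large $n$, the runs of the method up to $N$ products, for $\hat A_1$ and for $\hat A_t$, thus differ by at most $0.1$ in total variation.

For $\hat A_1$ one has $\|x^*\|\le1/a$. For $\hat A_t$ one has $\|x^*\|\ge|c_n|/t$. Choose $t$ so small that $|c_n|/t>3/a$ with probability at least $0.9$. Consider the event that the method stops within $N$ products with $\|x\|\le3/(2a)$. For $\hat A_t$, it has probability at most $0.2$, since such an output is wrong whenever $\|x^*\|>3/a$. Hence its probability for $\hat A_1$ is at most $0.3$.

For $\hat A_1$, every correct output satisfies $\|x\|\le3/(2a)$. So the method stops within $N$ products with probability at most $0.4$. Averaging over $U$ proves b). ■

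For the matrices in part b), Theorem 3a reaches the relative error $\frac12$ with at most $4m-1$ products if $m$ is known. The factor $\log n$ in (2.3) is thus the price of having no information about $A$.
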